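# When Is Partial Support Recovery Cheaper Than Complete Recovery? A High-SNR Dichotomy for Known Amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the recovery of part of a $k$-sparse vector in $\mathbb R^n$ from $m$ noisy linear measurements. The sparsity $k$ is fixed, and the power-constrained measurement matrix may be designed with knowledge of the non-zero values, but not of their positions. At high signal-to-noise ratio (SNR), complete recovery needs the measurement rate $m/\log n\sim 2k/\log\mathrm{SNR}$. We ask when partial recovery allows a smaller leading constant. Call a set of entries *rigid* if no other set of entries is proportional to it. First, we show that a $\gamma$-support set can be recovered with a smaller constant if and only if some $\gamma$-support set avoids a rigid set. The "only if" part assumes that the $\gamma$-support set is unique or that no two entries sum to zero. In particular, a strictly largest entry is as expensive as the whole support exactly when the entries form a geometric progression. Second, if no two entries sum to zero, the least squared error attainable with high probability at a smaller constant is the least power of a rigid set. The matrices come from a distribution whose weighted-sum entropies count the scaled copies of a prescribed pattern. The converse covers all matrices and uses Ramsey's theorem.

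**Keywords**—Compressive sensing, partial support recovery, measurement rate, interference alignment, entropy of sums.

## I. INTRODUCTION

A $k$-sparse vector $x\in\mathbb R^n$ is observed as $y=\phi x+z$, with $\phi\in\mathbb R^{m\times n}$ and Gaussian noise $z$. For fixed $k$, Jin, Kim, and Rao [2] found the smallest measurement rate $m/\log n$ at which the whole support can be recovered. Gaussian matrices attain it, and no matrix of the same power does better, even one tailored to the non-zero values.

Blasco-Serrano, Zachariah, Sundman, Thobaben, and Skoglund [1] proposed recovering only a $\gamma$-support set, that is, a smallest set of positions carrying a fraction $\gamma$ of the power. They derived a sufficient rate for Gaussian matrices and turned it into a tradeoff between rate and mean square error (MSE). They also noticed that their rate for a part can exceed the rate for the whole [1, Example 4], and they gave a sufficient condition for a gain [1, Sec. III-D].

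That condition concerns one scheme and one ensemble. It leaves open a question about the signals themselves: *for which non-zero values is a part of the support as expensive as the whole, whatever the matrix?* We answer this at high SNR. The answer depends on repeated ratios among the entries, and not on how small the discarded entries are.

### A. Contributions and Outline

Throughout, $k$ is fixed and the values are known to the designer and the decoder. A *saving* means a leading constant smaller than that of complete recovery as $\mathrm{SNR}\to\infty$.

First, we show that giving up a rigid set of entries always yields a saving, of a size bounded below in terms of $k$ alone. We prove the converse when the $\gamma$-support set is unique or no two entries sum to zero (Section III-A).

Second, when no two entries sum to zero, we find the least squared error that is attainable with high probability together with a saving (Section III-B).

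We then specialize to the $\lambda$ largest entries, where the only obstruction is a union of geometric progressions with a common ratio (Section III-C). The construction behind the savings is stated separately as a result on entropies of weighted sums (Section III-D).

### B. Relation to Previous Work

Partial support recovery is also studied in [3]–[5]. To our knowledge, the dependence of the optimal rate on the ratios between entries has not been examined. The closest techniques come from two other areas.

- *Interference alignment.* Structured inputs can make interferers overlap in a scalar channel [6]–[8]. Stotz and Bölcskei [9] expressed the resulting gains through entropies of discrete sums, and our Lemma 2 is a common-codebook version of their bound. The conditions in [9], [10] concern when the *full* alignment gain is available, and they require irrational gains. We ask when *any* gain is available. This requires treating all values, integers and repeated values included, with every entry using the same codebook.
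- *Comparison of linear forms.* For i.i.d. variables, either of $H(X+X')$ and $H(X-X')$ can be the larger [11], [12]. Cardinality versions appear in [13] and, for binary linear forms, in [14]. Proposition 4 treats any number of summands with arbitrary real coefficients. Its proof borrows random thinning from Ruzsa [13], the lifting of modular examples to the integers from [14], and the Fourier description of entropy on $\mathbb Z/3\mathbb Z$ from [12].

## II. PRELIMINARIES

*Notation:* Logarithms are binary, and $[k]=\{1,\dots,k\}$. For $A\subseteq[k]$, $w_A$ is the subvector indexed by $A$, in increasing order of index. We write $H$ for entropy and $I$ for mutual information.

### A. System Model and Motivation

Fix $k\ge2$ and $w\in\mathbb R^k$ with $|w_1|\ge\dots\ge|w_k|>0$. Positions $S_1,\dots,S_k$ are drawn uniformly from $[n]$ without replacement. The signal $x$ has value $w_i$ at $S_i$ and is zero elsewhere. We observe

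$$Y=\sum_{i=1}^k w_i\phi_{S_i}+Z,\qquad \|\phi\|_F^2\le mn,\qquad Z\sim\mathcal N(0,\sigma^2I_m),\tag{1}$$

where $\phi_j$ is the $j$th column of $\phi$ and $\mathrm{SNR}=\sigma^{-2}$. This is the model of [2]. The matrix and the decoder may depend on $w$ and on the SNR. A sequence of designs with $m_n$ rows has *measurement rate* $r=\liminf_n m_n/\log n$.

By [2, Theorems 1 and 2], the threshold for complete recovery is

$$\max_{1\le i\le k}\frac{2i}{\log\big(1+\mathrm{SNR}\sum_{j>k-i}w_j^2\big)}\sim\frac{2k}{\log\mathrm{SNR}}.$$

For fixed $\gamma<1$, the sufficient rate of [1] tends to a positive limit as the SNR grows [1, Eq. (7)]. At high SNR, these results therefore offer nothing better than recovering everything.

### B. Problem Formulation

For $\gamma\in(0,1]$, a *$\gamma$-set* is a set $\Gamma\subseteq[k]$ of minimum size subject to $\|w_\Gamma\|^2\ge\gamma\|w\|^2$. The sets $\{S_i:i\in\Gamma\}$ are the $\gamma$-support sets of [1]. We consider two tasks, each to be accomplished with probability tending to one as $n\to\infty$.

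1) *Partial support recovery:* output a $\gamma$-support set.

2) *Estimation at level $D$:* output $\hat x$ with $\|\hat x-x\|^2\le D$.

**Definition 1 (Cost).** For a given task, let $r_{\rm opt}$ be the infimum of the rates at which some matrices and decoders accomplish it. Set

$$\underline\kappa=\liminf_{\mathrm{SNR}\to\infty}\tfrac12r_{\rm opt}\log\mathrm{SNR},\qquad \overline\kappa=\limsup_{\mathrm{SNR}\to\infty}\tfrac12r_{\rm opt}\log\mathrm{SNR}.$$

Complete recovery has cost $k$, and both tasks always have $\overline\kappa\le k$ (Appendix C).

**Definition 2 (Copies and rigid sets).** Let $A,B\subseteq[k]$ be non-empty. We call $B$ a *copy* of $A$ if there are a real $g\ne0$ and a bijection $\pi:A\to B$ with $w_{\pi(i)}=gw_i$ for all $i\in A$. A non-empty set is *rigid* if it has no copy other than itself.

The set $[k]$ is always rigid, and a singleton never is.

## III. MAIN RESULTS

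### A. Partial Support Set Recovery

**Proposition 1.** For each $k\ge2$ there is $c_k\in(0,1)$ such that the following holds for every $w$ and $\gamma$.

(a) If some $\gamma$-set is disjoint from some rigid set, then $\overline\kappa\le k-c_k$.

(b) Suppose that every $\gamma$-set meets every rigid set. If the $\gamma$-set is unique, or if no two entries of $w$ sum to zero, then $\underline\kappa=\overline\kappa=k$.

*Proof:* See Appendices C and D.

In (b), the decoder may return different $\gamma$-sets for different supports and noise realizations. The proposition shows that this freedom does not help.

**Example 1.** If all entries are equal, only $[k]$ is rigid. Finding even one position, of the decoder's own choosing, then has cost $k$. Thus, to leading order, the lack of gain observed in [1, Example 4] persists for equal entries under every matrix.

### B. Estimation Error

Define
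$$D^\star(w)=\min\{\|w_U\|^2: U\text{ rigid}\}.$$

**Proposition 2.** Consider estimation at level $D\ge0$. If $D\ge D^\star(w)$, then $\overline\kappa\le k-c_k$. If $D<D^\star(w)$ and no two entries of $w$ sum to zero, then $\underline\kappa=\overline\kappa=k$.

*Proof:* See Appendices C and D.

Under the stated condition, $D^\star(w)$ is the height of the first step of the optimal high-SNR tradeoff as the cost drops below $k$.

**Remark 1.** Our estimator is bounded, so its MSE is at most $D^\star(w)+o(1)$. The converse concerns errors guaranteed with high probability. It does not bound the MSE of designs that fail with non-vanishing probability.

**Example 2.** Let $w_i=\alpha^i$ with $0<|\alpha|<1$. A set that misses index $1$ or index $k$ can be shifted, whereas a set containing both is rigid. Hence $D^\star=w_1^2+w_k^2$. Although the signal decays geometrically, any saving forces an error level above the power of its *largest* entry.

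**Example 3.** Let $w=(8,6,4,3)$. The pair $(4,3)$ is proportional to $(8,6)$, and $(6,3)$ is proportional to $(8,4)$. The rigid set of least power has values $(6,4)$, so $D^\star=52$. An optimal design recovers the largest entry and the smallest.

### C. Region of Interest

Let $\lambda<k$ with $|w_\lambda|>|w_{\lambda+1}|$, and take $\gamma=\|w_{[\lambda]}\|^2/\|w\|^2$. This is the choice recommended in [1, Eq. (6)], and $[\lambda]$ is the unique $\gamma$-set.

Call $w$ *$\lambda$-geometric* if its entries, counted with multiplicity, split into $\lambda$ progressions
$$w_i,\ \alpha w_i,\ \dots,\ \alpha^{l_i}w_i\qquad(i\in[\lambda],\ l_i\ge0)$$
with a common ratio $0<|\alpha|<1$.

**Corollary 1.** Suppose $|w_\lambda|>|w_{\lambda+1}|$. Recovering the positions of the $\lambda$ largest entries has $\underline\kappa=\overline\kappa=k$ if $w$ is $\lambda$-geometric. Otherwise $\overline\kappa\le k-c_k$.

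*Proof:* Let $T=[k]\setminus[\lambda]$. A copy of $T$ cannot have $|g|<1$, because $T$ contains a smallest entry. If $|g|=1$, the copy is $T$ itself. Thus $T$ is non-rigid exactly when there is an injection $\pi:T\to[k]$ with $w_{\pi(i)}=gw_i$ and $|g|>1$.

The orbits of such a $\pi$ are disjoint paths ending in $[\lambda]$, so its existence is equivalent to $w$ being $\lambda$-geometric. When $\pi$ exists it moves every non-empty subset of $T$, so $T$ contains no rigid set. Now apply Proposition 1. ∎

**Example 4.** The largest entry of $(100,10,1)$ has cost $3$. The largest entry of $(a,10,1)$ has cost at most $3-c_3$ for every other $a>10$.

For $\lambda$-geometric vectors there is also a bound at every SNR.

**Proposition 3.** If $|w_\lambda|>|w_{\lambda+1}|$ and $w$ is $\lambda$-geometric, then recovering the positions of the $\lambda$ largest entries requires
$$r\ge\frac{2k}{\log(1+\mathrm{SNR}\|w\|^2)+\log(w_1^2/w_k^2)}.$$

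*Proof:* See Appendix E.

### D. Entropies of Weighted Sums

For a finitely supported real random vector $X$ with i.i.d. copies $X_1,\dots,X_k$, write
$$H_X(A)=H\Big(\sum_{i\in A}w_iX_i\Big).$$
Let $\operatorname{cop}_U(A)$ be the number of copies of $U$ contained in $A$.

**Proposition 4.** For every $k$ and $\epsilon>0$ there is $\eta>0$ with the following property. For every $w$ and every $U\subseteq[k]$ with $|U|\ge2$, there are a finitely supported $X$ and numbers $h,\Delta$ with $\Delta\ge\eta h>0$ such that
$$\big|H_X(A)-|A|h+\Delta\operatorname{cop}_U(A)\big|\le\epsilon\Delta\qquad\text{for all }A\subseteq[k].\tag{2}$$

*Proof:* See Appendix B.

Since entropy is invariant under scaling, any entropy loss on $U$ also occurs on each of its copies. Proposition 4 says that, up to the error $\epsilon\Delta$, no other loss is forced. This holds even in the presence of relations such as $w_1=w_2+w_3$.

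**Remark 2.** Take finitely many linear forms in $s\ge2$ variables with non-zero coefficients, no two proportional after reordering. Concatenating their coefficients into $w$ shows that any chosen one has strictly the smallest entropy for some i.i.d. input.

## IV. SUMMARY AND CONCLUDING REMARKS

For known values and high SNR, giving up a rigid set always saves measurements. Under the conditions of Propositions 1 and 2, there is no other way to save. The reason is that a decoder cannot tell a pattern from its scaled copies, so a pattern that it cannot resolve is unresolved wherever it occurs.

We have not determined the size of the saving. The constant $c_k$ from our proof is very small, although particular vectors allow large savings (Remark 3). The case of opposite entries with several acceptable outputs also remains open, as does the design of matrices without knowledge of $w$.

## APPENDIX A: FROM ENTROPIES TO MEASUREMENT MATRICES

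The first lemma is the usual threshold-decoding argument for multiple access channels, adapted to shared codebooks.

**Lemma 1.** Let $V_1,\dots,V_b$, $b\le k$, be independent finitely supported random vectors. Let $Y=\sum_ia_iV_i+Z$, where $Z$ is zero or independent Gaussian noise. Let $\Lambda\subseteq[b]$ and $\tau,\mu>0$ satisfy
$$I(V_A;Y\mid V_{\Lambda\setminus A})\ge|A|\tau+\mu\qquad(\emptyset\ne A\subseteq\Lambda).$$
Draw independent codebooks, each with at most $2^{\nu\tau}$ labeled words of $\nu$ i.i.d. letters. User $i$ sends a word from a known codebook whose letters have the law of $V_i$. Users may share a codebook, but their labels are distinct.

Then, except with probability $O(1/\nu)$, the receiver finds a set that consists only of sent labels and includes those of all users in $\Lambda$. The implied constant depends only on $k$, $\mu$, and a bound on the variances of
$$\imath_A=\log\frac{p(Y\mid V_\Lambda)}{p(Y\mid V_{\Lambda\setminus A})}.$$

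*Proof:* Accept a tuple of distinct labels indexed by $\Lambda$ if, for every non-empty $A\subseteq\Lambda$, the sum of $\imath_A$ over the $\nu$ letters is at least $\nu(|A|\tau+\mu/2)$. A ratio $0/0$ counts as zero. By Chebyshev's inequality, the true tuple is rejected with probability $O(1/\nu)$.

Consider a tuple whose unsent labels occupy $A\ne\emptyset$. Their words are independent of the output and of the other words. The product of the likelihood ratios for $A$ therefore has mean at most one. By Markov's inequality, the tuple is accepted with probability at most $2^{-\nu(|A|\tau+\mu/2)}$. There are at most $k^k2^{\nu|A|\tau}$ such tuples. Output all labels occurring in accepted tuples. ∎

**Lemma 2.** Let $U\subsetneq[k]$, let $X$ be finitely supported in $\mathbb R^d$, and suppose that
$$\beta=\min_{\emptyset\ne A\subseteq[k]\setminus U}\frac{H_X(A\cup U)-H_X(U)}{|A|}>0.$$
Then, at cost $\overline\kappa\le H_X([k])/\beta$, one can recover a subset of the support that contains every $S_i$ with $i\notin U$, together with the values of $x$ on that subset.

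*Proof:* Translate and scale $X$ so that $\mathbb EX=0$ and $\|X\|_1\le1$. Put $H_0=H_X([k])$, fix $\epsilon>0$, and let
$$N=\Big\lfloor\frac{\log(1/\sigma)}{H_0+2\epsilon}\Big\rfloor,\qquad V=\frac1N\langle\theta,X^N\rangle.$$
Here $X^N$ consists of $N$ independent copies of $X$, and $\theta\in[0,1]^{dN}$. Thus $\mathbb EV=0$ and $|V|\le1$.

*Choice of $\theta$.* For $B\subseteq[k]$, let $W_B=\sum_{i\in B}w_iX_i^N$ and $Y_B=\langle\theta,W_B\rangle/N+Z$, with scalar noise $Z\sim\mathcal N(0,\sigma^2)$. As $\sigma\to0$, with probability tending to one, $|Z|\le N\sigma$ and $W_B$ lies in a typical set of size at most $2^{N(H_0+\epsilon)}$.

Distinct values $u,u'$ of $W_B$ differ in some coordinate by at least a constant $\delta_0>0$ that does not depend on $N$. For uniformly random $\theta$, therefore,
$$\Pr\big(|\langle\theta,u-u'\rangle|\le2N^2\sigma\big)\le4N^2\sigma/\delta_0.$$
A union bound over the typical set shows that $W_B$ can be decoded from $Y_B$ with vanishing error probability. Fix a $\theta$ that achieves this for all $B$. Fano's inequality gives $H(W_B\mid Y_B)=o(N)$. Hence, for non-empty $A$ disjoint from $U$,
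$$I(V_A;Y_{A\cup U})\ge I(X_A^N;W_{A\cup U})-o(N)\ge N|A|\beta-o(N).$$

*The matrix.* Fix a small $\sigma$ and draw the entries of $\phi$ independently with the law of $V$. The power constraint holds surely. Apply Lemma 1 with the columns as a single codebook, $\nu=m$, and $\Lambda=[k]\setminus U$. It yields the required subset at any rate $r>1/(N\beta-o(N))$.

By the law of large numbers, $\langle\phi_{S_i},Y\rangle/(m\,\mathbb EV^2)\to w_i$ in probability. Rounding to the nearest entry of $w$ recovers the values. Some deterministic matrix performs at least as well as the ensemble. Finally, multiply $r$ by $\log(1/\sigma)$, let $\sigma\to0$, and then let $\epsilon\to0$. ∎

**Remark 3.** Take $w=(k,1,\dots,1)$, $U=\{2,\dots,k\}$, and $X$ uniform on $\{0,1\}$. Then $\beta=1$ and $H_X([k])\le1+\log k$. The largest entry thus has cost at most $1+\log k$.

## APPENDIX B: PROOF OF PROPOSITION 4

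Let $s=|U|$. We first build $s$ types of random vectors whose sum has unusually low entropy only when all types occur with equal coefficients. Summands are always independent, even when a type is repeated.

### A. Distinguishing the Types

**Lemma 3.** There are finitely supported integer random variables $R_1,\dots,R_s$ such that
$$H(R_1+\dots+R_s)<H(R_{j_1}+\dots+R_{j_s})$$
whenever $j_1,\dots,j_s\in[s]$ are not all distinct.

*Proof:* Let $K_j\in\{0,1,2\}$ have the law $\frac13\big(1+\cos(\theta_j+2\pi y/3)\big)$. Multiplying Fourier coefficients shows that $K=\sum_uK_{j_u}$, reduced modulo $3$, has the law
$$\tfrac13\big(1+\zeta\cos(\theta+2\pi y/3)\big),\qquad\zeta=2^{1-s},\quad\theta=\sum_u\theta_{j_u}.$$
Its entropy $e(\theta)$ is periodic and real analytic. It is not constant, because the expansion $(1+y)\ln(1+y)-y=\sum_{l\ge2}(-y)^l/(l(l-1))$ gives
$$e(0)-e(\pi)=\frac{2}{3\ln2}\sum_{l\ge3,\ l\text{ odd}}\frac{\zeta^l(1-2^{1-l})}{l(l-1)}>0.$$
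The set $\Theta$ of minimizers of $e$ is therefore non-empty and countable.

Fix $\theta^*\in\Theta$. If the $j_u$ are not all distinct, then $\sum_u\theta_{j_u}$ is a non-constant affine function on the hyperplane $\sum_j\theta_j=\theta^*$. We may thus choose a point of the hyperplane at which all these functions avoid $\Theta$. This gives the required strict inequalities modulo $3$.

Now set $R_j=K_j+3W_j$, with $W_j$ independent and uniform on $\{0,\dots,Q-1\}$. If $W$ is a sum of $s$ such uniform variables, then
$$H(K+3W)=H(K\bmod3)+H\big(\lfloor K/3\rfloor+W\mid K\bmod3\big).$$
The last term is at least $H(W)$. By data processing, it is at most
$$H(W)+H(\lfloor K/3\rfloor+W_1)-H(W_1)\le H(W)+\log(1+s/Q).$$
For large $Q$ the strict inequalities persist. ∎

### B. Distinguishing the Coefficients

Let $E_1,\dots,E_b$ be independent and uniform on the standard basis of $\mathbb R^q$. Let $a_1,\dots,a_b$ be non-zero reals whose classes of equal values have sizes $b_1,b_2,\dots$. Uniformly in the coefficients,
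$$H\Big(\sum_ua_uE_u\Big)=b\log q-\sum_c\log b_c!+O\Big(\frac{\log q}{q}\Big).\tag{3}$$
Indeed, the sum has $b$ non-zero coordinates exactly when the $E_u$ are distinct. In that case it determines them up to $\prod_cb_c!$ equally likely permutations. The remaining event has probability $O(1/q)$.

**Lemma 4.** There are finitely supported random vectors $G_1,\dots,G_s$ and $\tau,\mu>0$, depending only on $s$, with the following property. Let $1\le b\le s$, let $a_1,\dots,a_b\ne0$, and let $j_1,\dots,j_b\in[s]$. Call this configuration *matched* if $b=s$, the $a_u$ are equal, and the $j_u$ are distinct. Then
$$H\Big(\sum_ua_uG_{j_u}\Big)\ \begin{cases}\le s\tau-\mu&\text{if it is matched,}\\ \ge b\tau+\mu&\text{otherwise.}\end{cases}$$

*Proof:* Let $G_j$ consist of $R_j$ followed by $J$ independent random basis vectors of $\mathbb R^q$. By (3), the entropy per summand is
$$J\log q+\frac1bH\Big(\sum_ua_uR_{j_u}\Big)-\frac Jb\sum_c\log b_c!+O\Big(\frac{J\log q}{q}\Big).$$
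The second term lies in $[0,\log 3Q]$. Unless $b=s$ and the coefficients are all equal,
$$\frac1b\sum_c\log b_c!\le\frac{\log(s-1)!}{s-1}<\frac{\log s!}{s}.$$
Choose $J$ large and then $q$ large. All these configurations then have more entropy per summand than the matched ones, by a uniform margin.

Among configurations with $s$ equal coefficients, the basis vectors contribute identically, and Lemma 3 gives a strict margin. All matched configurations have the same entropy. Take $\tau$ slightly above their entropy per summand, and take $\mu$ small. ∎

### C. Removing the Other Losses

Write $w_U=(t_1,\dots,t_s)$. Implied constants in this subsection depend only on $k$.

*Thinning.* For each $j\in[s]$, draw $M=\lfloor2^{N\tau}\rfloor$ words, each consisting of $N$ independent copies of $G_j/t_j$. Given these codebooks, let $X'$ be the word with a uniformly random label in $[s]\times[M]$. The first component of the label is its type. Define
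$$\delta(B)=|B|\log(sM)-H_{X'}(B).$$
This is the conditional entropy of the labels given their weighted sum. Thus $0\le\delta(B)=O(N)$, and $\delta(B)=\delta(U)$ for every copy $B$ of $U$.

Suppose that $|B|\le s$ and $B$ is not a copy of $U$. For any assignment of types $j_i$, the effective coefficients are $w_i/t_{j_i}$, and no sub-configuration is matched. By Lemma 4, Lemma 1 applies without noise and with all users decoded. Its information densities are bounded in terms of the smallest atom of the $G_j$, and hence uniformly in $w$.

Two labels coincide with probability $O(1/M)$. So, given the types and the sum, the labels are determined up to order except with probability $O(1/N)$. Fano's inequality gives $\mathbb E\,\delta(B)=O(1)$, the average being over codebooks. By Markov's inequality, with probability $1-O(N^{-1/2})$,
$$\delta(B)\le\sqrt N\quad\text{for all such }B.\tag{4}$$

For $B=U$, consider the event that the summand with coefficient $t_j$ has type $j$ for every $j$. It has probability $s^{-s}$. On this event, the entropy of the sum, averaged over codebooks, is at most $N(s\tau-\mu)$. By Markov's inequality, it is at most $N(s\tau-\mu/2)$ with probability bounded away from zero.

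For large $N$ we can therefore fix codebooks that satisfy both (4) and
$$\delta(U)\ge s^{-s}\big(s\log M-N(s\tau-\mu/2)\big)\ge cN,\tag{5}$$
where $c>0$ depends only on $s$.

*Dilution.* Let $X=\xi X'$, with $\xi$ an independent Bernoulli($p$) variable. Put $h=p\log(sM)$ and $\Delta=p^s\delta(U)$. Conditioning on the $\xi_i$ changes an entropy by at most $k$, so
$$\begin{aligned}H_X(A)&=|A|h-\sum_{B\subseteq A}p^{|B|}(1-p)^{|A|-|B|}\delta(B)+O(1)\\&=|A|h-\Delta\operatorname{cop}_U(A)+O\big(p^{s+1}N+\sqrt N\big).\end{aligned}$$
By (5), $\Delta\ge cp^sN$. Choosing $p$ small and then $N$ large gives (2). These choices depend only on $k$, $s$, and $\epsilon$. Since $s\le k$, the ratio $\Delta/h$ is bounded below in terms of $k$ and $\epsilon$. ∎

## APPENDIX C: ACHIEVABILITY IN PROPOSITIONS 1 AND 2

Apply Lemma 2 with $U=\emptyset$ and $X$ a random basis vector of $\mathbb R^q$. By (3), letting $q\to\infty$ gives $\overline\kappa\le k$ for both tasks.

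Now let $U\ne[k]$ be rigid, so that $|U|\ge2$. Take $X$ from Proposition 4 with $\epsilon=1/(4k)$. Every $A\supseteq U$ has $\operatorname{cop}_U(A)=1$. Hence
$$\beta\ge h-2\epsilon\Delta,\qquad 0\le H_X([k])\le kh-(1-\epsilon)\Delta\le k(h-2\epsilon\Delta)-\Delta/4.$$
In particular $h-2\epsilon\Delta>0$, and Lemma 2 gives
$$\overline\kappa\le k-\frac{\Delta}{4h}\le k-\frac\eta4.$$
Set $c_k=\min\{\eta/4,1/2\}$.

The decoder obtains all entries outside $U$. If a $\gamma$-set $\Gamma$ avoids $U$, it outputs positions carrying the values $w_\Gamma$, and these form a $\gamma$-support set. For estimation, it keeps the recovered entries, at most $k$ of them, and sets the rest to zero. The squared error is then at most $\|w_U\|^2$. If the only rigid set is $[k]$, the estimate $\hat x=0$ suffices. ∎

## APPENDIX D: CONVERSE IN PROPOSITIONS 1 AND 2

### A. Reduction to Lists

Suppose that $\underline\kappa<\rho<k$, and write $L=\log n$. There is then a sequence of designs with $\sigma\to0$, $n\to\infty$, vanishing error probability, and
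$$m\log(1/\sigma)\le\rho L.$$
In particular, $m=o(L)$.

Each decoder yields a list $\mathcal L(Y)$ of at most $\lceil L\rceil$ positions. Let $E=\{i:S_i\in\mathcal L(Y)\}$. With probability tending to one, $E$ belongs to a family $\mathcal E$ defined as follows.

- For support recovery, the list is the output (discarded if it has more than $k$ elements), and $\mathcal E$ consists of the supersets of $\gamma$-sets.
- For estimation, the list holds the $\lceil L\rceil$ largest entries of $\hat x$ in magnitude, and $\mathcal E=\{E:\|w_{[k]\setminus E}\|^2\le D\}$. Indeed, on success $\|\hat x\|$ is bounded, so each entry off the list is $o(1)$.

It suffices to find a rigid set disjoint from a member of $\mathcal E$, since this contradicts the hypotheses. From now on we take $S_1,\dots,S_k$ independent and uniform, which changes probabilities by at most $k^2/n$.

### B. The Uncertainty Profile

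For discrete $P$, let $\ell(P\mid Q)=-\log p(P\mid Q)$, viewed as a random variable. Write $\lesssim$ for an inequality that holds up to a term that is $o(L)$ in probability. For any sub-probability kernel $\omega$, Markov's inequality gives
$$\Pr\big(\ell(P\mid Q)>-\log\omega(P\mid Q)+t\big)\le2^{-t}.\tag{6}$$
Consequently,
$$\ell(P\mid Q,Q')\lesssim\ell(P\mid Q),\qquad\ell(P,P'\mid Q)\lesssim\ell(P\mid Q)+\ell(P'\mid Q).$$
We also use the exact inequality $\ell(P\mid Q)\le\ell(P'\mid Q)+\ell(P\mid P',Q)$.

For non-empty $A\subseteq[k]$, let $C_A\in\mathbb Z^m$ be obtained by rounding
$$\frac1{\sigma w_{\min A}}\sum_{i\in A}w_i\phi_{S_i}$$
coordinatewise to the nearest integer, with ties rounded toward zero. Put $C=C_{[k]}$ and $A^c=[k]\setminus A$. For $i\in A$, define
$$u(i,A)=\min\{1,\ \ell(S_i\mid C_A)/L\}.$$
By (6) with uniform $\omega$, the truncation at $1$ is asymptotically immaterial. We establish four relations.

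Given $S_{A^c}$, each of $C$ and $C_A$ determines the other up to $2^{O(m)}$ possibilities. Thus $\ell(C\mid C_A,S_{A^c})\lesssim0$ and $\ell(C_A\mid C,S_{A^c})\lesssim0$. Since $S_{A^c}$ is independent of $(S_i,C_A)$,
$$\ell(S_i\mid C_A)=\ell(S_i\mid C_A,S_{A^c})\lesssim\ell(S_i\mid C).\tag{7}$$
Revealing first $S_{A^c}$ and then $C_A$ gives
$$\ell(S_i\mid C)\lesssim\sum_{j\notin A}\ell(S_j\mid C)+\ell(S_i\mid C_A).\tag{8}$$

Next, apply (6) to $C$ with $\omega(c)\propto2^{-\sigma\|c\|_1}$ on $\mathbb Z^m$. The normalizing constant is at most $(O(1)/\sigma)^m$, and the power constraint gives $\mathbb E\,\sigma\|C\|_1=O(m)$. Thus $\ell(C)\lesssim\rho L$. Since $kL=\ell(C)+\ell(S_{[k]}\mid C)$,
$$(k-\rho)L\lesssim\sum_i\ell(S_i\mid C).\tag{9}$$

Finally, given $C$, each coordinate of the noiseless observation lies in an interval of length $\sigma|w_1|$. Hence $I(S_i;Y\mid C)=O(m)$. This is the mean of $\ell(S_i\mid C)-\ell(S_i\mid C,Y)$, whose negative part has bounded mean by (6). The difference is therefore $o(L)$ in probability. Applying (6) with $\omega$ uniform on $\mathcal L(Y)$ gives
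$$\mathbf 1\{i\in E\}\,\ell(S_i\mid C)\lesssim0.\tag{10}$$

The pair $(u,E)$ takes values in a fixed compact space. Along a subsequence, it converges in law to some $(u^*,E^*)$. Write $v(i)=v(i,[k])$ for any array $v$. By (7)–(10), the limit lies almost surely in the compact set $\mathcal K$ of pairs $(v,E)$ with entries $v(i,A)\in[0,1]$, $E\in\mathcal E$, and
$$v(i,A)\le v(i)\le v(i,A)+\sum_{j\notin A}v(j),\qquad\sum_iv(i)\ge k-\rho,\qquad v(i)=0\ \ (i\in E).\tag{11}$$

### C. Invariant Profiles Give Rigid Sets

Call $v$ *invariant* if, whenever $B$ is a copy of $A$, some bijection $\pi:A\to B$ satisfies $v(\pi(i),B)=v(i,A)$ for all $i\in A$.

Suppose that $(v,E)\in\mathcal K$ with $v$ invariant, and let $U=\{i:v(i)>0\}$. By (11), $U$ is non-empty and disjoint from $E$, and $v(i,U)=v(i)>0$ for $i\in U$. If $B$ is a copy of $U$, then $v(j)\ge v(j,B)>0$ for every $j\in B$. Thus $B\subseteq U$, and so $B=U$. Hence $U$ is rigid.

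It remains to find an invariant profile in $\mathcal K$.

*Case 1: the $\gamma$-set $\Gamma$ is unique.* Take $v=\mathbb Eu^*$. The constraints (11) are linear and $E^*\supseteq\Gamma$, so $(v,\Gamma)\in\mathcal K$. If $w_{\pi(i)}=gw_i$ on $A$ and $B=\pi(A)$, then $w_{\min B}=\pm gw_{\min A}$. The rounding is an odd function, so $(S_{\pi(i)},C_B)$ has the law of $(S_i,\pm C_A)$. Thus $u(\pi(i),B)$ and $u(i,A)$ have the same law, and $v$ is invariant.

*Case 2: no two entries sum to zero.* Here $E^*$ may be random, so averaging does not apply. Entries of equal magnitude are now equal. Therefore, if $B$ is a copy of $A$, the *increasing* bijection $\pi:A\to B$ satisfies $w_{\pi(i)}=gw_i$.

Write $u(i,A)=\psi_{i,A}(S_A)$ for a deterministic function $\psi_{i,A}:[n]^{|A|}\to[0,1]$. The normalization in $C_A$ ensures that
$$\psi_{\pi(i),B}=\psi_{i,A}.\tag{12}$$

We use Ramsey's theorem [15] in the following form. Given $k$ and a finite number of colors, there is $N$ such that every coloring of the subsets of $[N]$ of size at most $k$ has a $k$-set in which subsets of equal size have equal color.

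Fix $\epsilon>0$ and draw $N$ independent uniform positions. Color each $b$-subset of $[N]$ by the numbers $\lfloor\psi_{i,A}/\epsilon\rfloor$, over all $i\in A$ with $|A|=b$. These functions are evaluated at the subset's positions, in increasing order of index. The number of colors depends only on $k$ and $\epsilon$, so $N$ can be chosen independently of $n$.

Some $k$-subset is always homogeneous, and each $k$-subset has the law of $(S_1,\dots,S_k)$. By (12), with probability at least $\binom Nk^{-1}$,
$$|u(\pi(i),B)-u(i,A)|\le\epsilon\quad\text{for all copies }A,B\text{ and all }i\in A.\tag{13}$$

Condition (13) is closed, so $u^*$ satisfies it with at least the same probability. Hence some point of $\mathcal K$ satisfies (13). As $\epsilon\downarrow0$, these subsets of $\mathcal K$ are nested, compact, and non-empty. Any point in their intersection is invariant. ∎

## APPENDIX E: PROOF OF PROPOSITION 3

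Fix the SNR, let $L=\log n$, and again take the positions independent. Put $\Sigma_A=\sum_{i\in A}w_i\phi_{S_i}$ and $f(A)=I(S_A;\Sigma_A+Z)$. For $i\in A\cap[\lambda]$, data processing and Fano's inequality give
$$f(A)-f(A\setminus\{i\})=I(S_i;\Sigma_A+Z)\ge I(S_i;Y)\ge L-o(L).\tag{14}$$

Let $T$, $\pi$, and $|g|>1$ be as in the proof of Corollary 1. For $A\subseteq T$, with $\mathsf h$ denoting differential entropy,
$$f(\pi(A))=\mathsf h(\Sigma_A+Z/g)-\mathsf h(Z/g)\le f(A)+m\log|g|.\tag{15}$$

Set $T_0=T$ and $T_{j+1}=\pi(T_j)\cap T$. By (14) and (15),
$$f(T_j)\ge f(T_{j+1})+(|T_j|-|T_{j+1}|)L-m\log|g|-o(L).$$
Let $J$ be the first index with $T_J=\emptyset$. Some entry of $w$ is $g^J$ times another, so $|g|^J\le|w_1/w_k|$. Summing over $j$ and applying (14) to the indices in $[\lambda]$ yields
$$f([k])\ge kL-m\log|w_1/w_k|-o(L).$$
The covariance of $\Sigma_{[k]}$ has trace at most $m\|w\|^2$, so $f([k])\le\frac m2\log(1+\mathrm{SNR}\|w\|^2)$. Combining the two bounds proves the claim. ∎
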